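# Simplicity Identifies Balanced Deep ReLU Networks from One Neuron at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Wang, Tang and Jin (2025) explain out-of-distribution (OOD) generalization by a hypothesis: among the models that fit the source domain, the true one is the simplest. Their evidence comes from the weight norms of ReLU networks, while their theorems assume the hypothesis and require a smooth model. We prove the hypothesis for a class of nonlinear ReLU networks of arbitrary depth and width.

Our source has one cluster per hidden neuron, and no source input needs to switch off two neurons. Such data do not determine even the order of the layers. Suppose that the true network is balanced and satisfies a generic spectral condition. We show that every minimum-norm network of the same depth that fits the source is the true network with its neurons split, and is therefore correct on every unseen activation pattern. The result is stable, with the optimal exponent and with constants independent of the learner's width. At fixed depth it gives polynomial sample complexity and, after an explicit rank reduction, excess risk $\tilde O(1/n)$ on targets that avoid the activation boundaries. Conversely, at depth five or more, the hypothesis forces the true network to be approximately balanced.

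## 1 Introduction

A generative model trained on images in which one attribute varies at a time can often produce images in which several vary at once (Okawa et al., 2023). The training loss does not demand this. Many networks fit the same data and disagree on the new combinations, so an explanation must say why one of them is preferred.

Ge et al. (2025) propose that the preference is for simplicity. They observe that a ReLU network which extrapolates correctly has a smaller squared parameter norm $R$ than networks trained to extrapolate wrongly. They then assume that the true parameter minimizes a simplicity measure among all source minimizers, and derive rates for the regularized maximum likelihood estimator (MLE). We call this assumption the *simplicity hypothesis*.

For neural networks this leaves two questions open. Is the hypothesis true? If so, do fast rates survive the nonsmoothness and the parameter redundancy that their assumptions exclude?

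We study both questions for deep ReLU networks, using the norm from their experiments. Each hidden neuron of the true network plays the role of an attribute. The source switches neurons off one at a time, and the target may switch off any combination.

**Our contributions.**

1. **A proof of the simplicity hypothesis.** For balanced true networks satisfying a generic spectral condition, the simplest source minimizers are exactly the splits of the truth (Theorem 1). The data alone cannot give this conclusion: at depth $L$, there can be $(L-1)!$ different functions with the true architecture that agree on the whole source (Proposition 1).

2. **OOD rates.** The regularized MLE has excess risk $\tilde O(n^{-1/2})$ on every target in the unit ball. On targets that avoid the activation boundaries we obtain $\tilde O(1/n)$. This holds for the estimator itself when the true layers are square, and after a closed-form rank reduction in general (Theorem 2).

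3. **A converse.** If consecutive layers of the true network are far from balanced, another network fits the source with smaller norm (Theorem 3).

### 1.1 Related Work

**Compositional generalization.** Several guarantees place the compositional structure in the model class (Wiedemer et al., 2023; Lachapelle et al., 2023). Others treat kernel or linear models (Xu et al., 2021; Abbe et al., 2023; Yang et al., 2025), or require the source and target to overlap on the relevant features (Aaronson et al., 2026). Our learner is a fully connected network, and the supports may be disjoint.

**Recovery of ReLU networks.** Akiyama and Suzuki (2021) and Wang et al. (2022) show that norm regularization recovers planted two-layer networks. For deep networks, Rolnick and Kording (2020), Bona-Pellissier et al. (2023) and Grillo and Montúfar (2026) study when the function determines the parameters. Tian (2020) studies the specialization of wider students. In our setting the function on the source does not determine the parameters, even within the true architecture, and the norm has to make the choice.

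**Representation cost.** We start from the cost of deep linear networks (Dai et al., 2021) and the resulting Jacobian lower bound for ReLU networks (Jacot, 2023a). Lemma 2 is a relative of the structure theorem of Jacot (2023b), and uses approximate balancedness as in Arora et al. (2019). These tools describe the weights up to a change of hidden basis. Extrapolation depends on that basis, and most of our proof is spent identifying it.

Our averaged Jacobian inequalities play the role of dual certificates in sparse recovery (Duval and Peyré, 2015). The converse uses a low-dimensional code that a late ReLU layer expands, an idea that appears in Súkeník et al. (2024).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\sigma$ for the ReLU. Fix $d\ge2$ and a depth $L\ge2$, and put $k=L-1$. A network $\beta=(W_l,b_l)_{l\le L}$ computes a map $f_\beta:\mathbb R^d\to\mathbb R^d$ by
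$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l),\qquad f_\beta(x)=z_L.$$
The hidden widths are arbitrary. A neuron is *active* when its pre-activation is positive. The simplicity measure is
$$R(\beta)=\|\beta\|^2=\sum_l\big(\|W_l\|^2+\|b_l\|^2\big).$$

The source and target input distributions $\mathbb P_S$ and $\mathbb P_T$ are supported in the unit ball. In both domains $y=f^\star(x)+\xi$, where $f^\star=f_{\beta^\star}$ and $\xi\sim\mathcal N(0,I_d)$. Given $n$ independent source samples, the regularized MLE and the excess risk are
$$\hat\beta_\lambda\in\arg\min_\beta\Big\{\frac1{2n}\sum_{i=1}^n\|y_i-f_\beta(x_i)\|^2+\lambda R(\beta)\Big\},\qquad \mathcal E(\beta)=\tfrac12\,\mathbb E_T\|f_\beta-f^\star\|^2.$$

A *splitting matrix* is an entrywise nonnegative matrix $U$ with $U^\top U=I$. Each of its rows has at most one nonzero entry, so $\sigma(Uz)=U\sigma(z)$. Given splitting matrices $U_1,\dots,U_k$ and $U_0=U_L=I$, the network $(U_lW_l^\star U_{l-1}^\top,\,U_lb_l^\star)_l$ is a *split* of $\beta^\star$. It has the same function and the same norm as $\beta^\star$. We denote the set of splits by $[\beta^\star]$.

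## 3 What the Source Leaves Undetermined

A bias-free network is *balanced* if $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ for all $l\le k$. If the product of its weights is invertible, successive polar decompositions give
$$W_l^\star=V_l\Lambda V_{l-1}^\top,\qquad V_0=I,\quad V_l^\top V_l=I_d,\quad \Lambda\succ0. \tag{1}$$
Let $N$ be its number of hidden neurons. For a neuron $a$ in layer $l$, let $v_a$ be its row of $V_l$, and put
$$w_a=\Lambda^lv_a,\qquad w_a'=\Lambda^{-l}v_a.$$
Then
$$f^\star=V_L\Lambda^L\,\Pi_k\circ\cdots\circ\Pi_1,\qquad \Pi_l(x)=\Lambda^{-l}V_l^\top\sigma(V_l\Lambda^lx)=x+\sum_{a\in\text{layer }l}\sigma(-w_a\cdot x)\,w_a'. \tag{2}$$
Composing the maps $\Pi_l$ in another order gives another depth-$L$ ReLU network, which we call a *reordering*.

**A random example.** Let $\Lambda$ have eigenvalues $1,2,3$, each with multiplicity at least $d/4$, and let $\Lambda\mathbf 1=\mathbf 1$. For $l\le k$, form $V_l$ by stacking $q$ independent Haar orthogonal matrices that fix $\mathbf 1$ and dividing by $\sqrt q$. The hidden width is $qd$.

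**Proposition 1.** *Fix $L\ge3$ and let $1\le q\le d^{10}$. With probability tending to one as $d\to\infty$, the unit ball contains balls $\mathcal X_a$ of radius $N^{-2}$ with the following properties.*

1. *The pre-activation of $a$ vanishes at the center of $\mathcal X_a$. All other pre-activations are at least $N^{-2}$ on $\mathcal X_a$.*
2. *The $k!$ reorderings agree on $\bigcup_a\mathcal X_a$, and are pairwise different functions.*

These balls contain $N+1$ activation patterns, out of at least $2^d$. On them, $f^\star$ also coincides with a two-layer network.

The norm can nevertheless detect the order. When neuron $a$ switches off, the Jacobian changes by $-V_L\Lambda^{L-2l}w_aw_a^\top$. We will see that a simplest fitting network must itself be balanced, and that a balanced network can produce this change only in layer $l$.

## 4 Main Results

### 4.1 Problem formulation

**Assumption A.** There is $\gamma\in(0,1/2]$ such that the following hold.

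- **A.1 (Balance).** $\beta^\star$ is bias-free and has the form (1), with $\gamma I\preceq\Lambda\preceq\gamma^{-1}I$.
- **A.2 (One neuron at a time).** For each hidden neuron $a$ there is a ball $\mathcal X_a$ of radius at least $\gamma$ with $\mathbb P_S\ge\gamma\,\mathrm{Unif}(\mathcal X_a)$. The pre-activation of $a$ vanishes at the center $c_a$. All other hidden pre-activations are at least $\gamma$ on $\mathcal X_a$.
- **A.3 (Spectral spread).** For each $a$ there is a unit vector $g_a\perp v_a$ such that $g_a^\top\Lambda^{2j}v_a\ge\gamma$ for all integers $j$ with $0<|j|\le L-2$.

Assumption A.1 allows any spectrum and any hidden widths of at least $d$. It restricts only the truth. The learner may have biases and unbalanced weights.

Assumption A.3 holds for some $\gamma>0$ whenever each $v_a$ has nonzero components $v^{(1)},v^{(2)},v^{(3)}$ in three eigenspaces of $\Lambda$. To see this, take $g_a\propto\sum_i\alpha_iv^{(i)}/\|v^{(i)}\|^2$, where the $\alpha_i$ are the coefficients of the second divided difference at the three log-eigenvalues. That divided difference vanishes on constants and is positive on $t\mapsto e^{2jt}$ for $j\neq0$. Some such condition is needed, since all reorderings have the same norm when $\Lambda=I$.

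The assumption also permits essentially arbitrary deep computation away from the source.

**Proposition 2.**

1. *With probability tending to one, the example of Proposition 1 satisfies Assumption A with $\gamma=N^{-2}$ and $\mathbb P_S=N^{-1}\sum_a\mathrm{Unif}(\mathcal X_a)$.*
2. *Let $g$ be any bias-free depth-$L$ network with $m\times m$ weights of operator norm at most $1/2$, and let $\epsilon>0$. There are a network and a source satisfying Assumption A for some $\gamma$, with $d=(4L+1)m$, such that the first $m$ coordinates of $f^\star(x,0)$ are within $\epsilon\|x\|$ of $g(x)$ for all $x$.*

### 4.2 The true network is the simplest

For a network $\beta$, define
$$\delta(\beta)=\mathbb E_S\|f_\beta-f^\star\|+\big(R(\beta)-R(\beta^\star)\big)_+.$$
The *margin* of an input is $\operatorname{mg}(x)=\min_a|z_a^\star(x)|$, where $z^\star_a$ is the true pre-activation of neuron $a$. The *rank reduction* $\beta^\flat$ has the same biases as $\beta$ and the weights
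$$W_l^\flat=(W_l\cdots W_1)(W_L\cdots W_1)^{-1}(W_L\cdots W_l).$$
Below, $C_\star=(N/\gamma)^K$ for a sufficiently large $K$ that depends only on $L$.

**Theorem 1.** *Under Assumption A, every depth-$L$ network $\beta$, of any widths, satisfies the following.*

*(a)* $R(\beta)\ge R(\beta^\star)-C_\star\,\mathbb E_S\|f_\beta-f^\star\|$.

*(b) If $\delta(\beta)\le1/C_\star$, then*
$$\operatorname{dist}(\beta,[\beta^\star])^2\le C_\star\,\delta(\beta)\qquad\text{and}\qquad\sup_{\|x\|\le1}\|f_\beta(x)-f^\star(x)\|^2\le C_\star\,\delta(\beta).$$

*(c) If $\delta(\beta)\le1/C_\star$, then $\beta^\flat$ is well defined and*
$$\|f_{\beta^\flat}(x)-f^\star(x)\|\le\frac{C_\star\,\delta(\beta)}{\operatorname{mg}(x)}\qquad\text{for }\|x\|\le1.$$
*If all hidden layers of $\beta^\star$ have width $d$, the same bound holds for $f_\beta$.*

*In particular, the minimizers of $R$ among all depth-$L$ source minimizers are exactly the splits of $\beta^\star$.*

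- **The gap exponent is $1/2$.** On source minimizers near the optimal norm, (b) reads $\operatorname{dist}\lesssim(R-R(\beta^\star))^{\tau}$ with $\tau=1/2$. This is optimal, as one sees by adding a neuron with a small bias and no outgoing weights. Ge et al. require $\tau\ge9$. Since $R$ is locally Lipschitz, any $\tau>1$ forces the true parameter to be isolated, so their theorem does not apply here.

- **Equivalence classes.** Ge et al. leave open the treatment of parameters with the same predictions and the same simplicity. Theorem 1 identifies this class as $[\beta^\star]$ and bounds the distance to it.

- **Perturbed truths.** Suppose that the truth is only within a small distance $\epsilon$ of a network satisfying Assumption A. Every simplest source minimizer then has $\delta=O(\epsilon)$ relative to that network. Its error is therefore $O(\sqrt\epsilon)$ on the whole unit ball.

### 4.3 Sample complexity

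**Theorem 2.** *Suppose that Assumption A holds. Let the learner have $p$ parameters and hidden widths at least those of $\beta^\star$. Let $\lambda=\sqrt{p\log n/n}$ and suppose that $\lambda\le1/C_\star$. With probability at least $1-n^{-10}$, every minimizer $\hat\beta_\lambda$ satisfies, for all targets simultaneously,*
$$\mathcal E(\hat\beta_\lambda)\le C_\star\sqrt{\frac{p\log n}{n}},\qquad \mathcal E(\hat\beta_\lambda^\flat)\le C_\star\,\mathbb E_T\big[\operatorname{mg}(x)^{-2}\big]\,\frac{p\log n}{n}.$$
*If all hidden layers of $\beta^\star$ have width $d$, the second bound also holds for $\hat\beta_\lambda$.*

*For noiseless labels, the same conclusions hold for every minimum-norm interpolator, with $p$ replaced by $1$ throughout.*

In the random example $C_\star$ is polynomial in $d$. Polynomially many samples from $N+1$ activation patterns thus determine the function on exponentially many. Without noise, the sample size does not depend on the learner's width.

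### 4.4 Approximate balance is necessary

**Theorem 3.** *Let $L\ge4$ and $M\ge1$. Let $\beta^\star$ be any bias-free network with $N\ge d$ hidden neurons and $\|W^\star_l\|_{\rm op}\le M$. Suppose that for each neuron $a$ there is a point $c_a$ of the unit ball at which $a$ has pre-activation zero and all other neurons are active. Then some depth-$L$ network $\beta$ agrees with $f^\star$ on a neighborhood of every $c_a$ and satisfies*
$$R(\beta)\le R(\beta^\star)-\frac1{11M^2}\max_l\big\|W_{l+1}^{\star\top}W^\star_{l+1}-W_l^\star W_l^{\star\top}\big\|^2+c(L,M)\,N^{4/L}\log N.$$

Take $N=O(d)$, so that the natural scale of the squared imbalance is $d$. For $L\ge5$ and sufficiently small clusters, the simplicity hypothesis then requires the squared imbalance to be $O(d^{4/L}\log d)=o(d)$. Optimality under the rescaling of neurons constrains only the diagonal of the imbalance matrix. Theorem 3 constrains all of it.

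## 5 Conclusion

When neurons are observed one at a time, the simplicity hypothesis for the squared norm is governed by balance. For generic balanced networks, the norm supplies information that is absent from the data, including the order of the layers. For strongly unbalanced deep networks the hypothesis fails, even with infinite data.

**Discussion of scope.** Our results concern global minimizers and do not show that gradient descent finds them. Assumption A.2 requires a region in which every neuron is active, and the degree of the polynomial $C_\star$ grows with depth. A polynomial gap remains between the imbalance that Theorem 1 tolerates and the imbalance that Theorem 3 excludes.

Theorem 3 concerns the true parameter, as the hypothesis does, and leaves open whether the same function has a cheaper representation. For the nontrivial reorderings in Proposition 1 the failure is also one of prediction: by Theorem 1, every simplest source minimizer computes the wrong function.

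## Appendix A. Proofs of Propositions 1 and 2

**Proof of Proposition 1 and of Proposition 2(1).** Put $o_a=\sqrt q\,v_a$ and $\bar w_a=\sqrt q\,w_a$. Then $\|o_a\|=1$, $\bar w_a\cdot\mathbf 1=1$ and $1\le\|\bar w_a\|\le3^L$.

Given $o_a$, any other row $o_b$ is the sum of a fixed vector of norm at most $(d-1)^{-1/2}$ and a uniform point on a sphere of radius at most one. That sphere lies in a subspace of dimension at least $d-2$. Concentration on the sphere and a union bound show that, with probability tending to one:

- $|\bar w_a\cdot\bar w_b|\le d^{-1/3}$ for all $a\ne b$;
- every $o_a$ has a component of norm at least $1/3$ in each eigenspace of $\Lambda$.

Let $c_a=(\mathbf 1-\bar w_a/\|\bar w_a\|^2)/(2\sqrt d)$. Then $\|c_a\|\le1/2$ and $w_a\cdot c_a=0$. For $b\neq a$ we have $w_b\cdot c_a\ge1/(4\sqrt{qd})$.

On the ball of radius $N^{-2}$ around $c_a$, the term of $a$ in (2) moves a point by $O_L(N^{-2})$. Every other form $w_b$ therefore stays above $N^{-2}$, whatever the order of the layers. This proves part 1 and the agreement of the reorderings. It also gives A.2. Assumption A.1 is immediate, and the divided-difference construction gives A.3.

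Two different orders disagree on some pair of layers. Take neurons $a$ and $b$ from these two layers. Almost surely, $\kappa=w_b\cdot w_a'$ is nonzero and $w_a',w_b'$ are linearly independent. There is a point $\mathbf 1-\alpha\bar w_a-\alpha'\bar w_b$ with $|\alpha|,|\alpha'|\le2$ at which the forms $w_a,w_b$ vanish and all others are positive.

Near this point choose $x$ with $w_a\cdot x=-t$ and $w_b\cdot x=-\kappa t/2$, where $t>0$ is small. Neuron $b$ receives $-\kappa t/2$ if it comes before $a$, and $\kappa t/2$ otherwise. So $w_b'$ is added in exactly one of the two orders, and the functions differ. ∎

**Proof of Proposition 2(2).** Let $G_l$ be the weights of $g$. Write $\mathbb R^d=E_0\oplus E_1\oplus\dots\oplus E_L$, where $\dim E_0=m$ and the other blocks have dimension $4m$.

The vector $y=(I-G_l^\top G_l)^{-1/2}(I-G_l^\top)\mathbf 1$ has norm at most $\sqrt{3m}$. Hence there is an isometry $V:E_0\to E_l$ with $V^\top\mathbf 1=y$. The map
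$$x\mapsto\big(G_lx,\ V(I-G_l^\top G_l)^{1/2}x\big)$$
from $E_0$ to $E_0\oplus E_l$ preserves norms and inner products with $\mathbf 1$. It therefore extends to an orthogonal map of $E_0\oplus E_l$ that fixes $\mathbf 1$. Extend it by the identity on the other blocks.

The network with these $L$ orthogonal weights maps $(x,0)$ to a vector whose first block is $g(x)$. It has the form (1) with $\Lambda=I$ and with square matrices $V_l$ that fix $\mathbf 1$.

Let $\Lambda_0$ be a positive definite matrix that fixes $\mathbf 1$ and has three distinct eigenvalues. Perturb $V_1,\dots,V_k$ slightly, among orthogonal matrices that fix $\mathbf 1$, so that their rows are distinct and have nonzero components in each eigenspace of $\Lambda_0$. Haar-almost every choice has these properties. Then $v_b\cdot(\mathbf 1-v_a)=1-v_a\cdot v_b>0$ for $b\ne a$.

Now take $\Lambda=I+t(\Lambda_0-I)$ with $t>0$ small. By continuity, the centers $c_a$ defined above satisfy $w_b\cdot c_a>0$. Small balls around them give A.2, and A.3 holds as well. The weights have changed by an arbitrarily small amount, which gives the stated approximation. ∎

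## Appendix B. Proofs for Section 4

In Sections B.1–B.6, $C$ denotes a quantity of size $(N/\gamma)^{O_L(1)}$ whose value may change, and $O(t)$ denotes an object of norm at most $Ct$. These constants never depend on the widths of $\beta$. By rotating the outputs we may assume $V_L=I$.

In Sections B.1–B.5 we assume $\delta=\delta(\beta)\le1/C$ for a sufficiently large $C$. In particular $R(\beta)\le C$. On the unit ball, the vectors $z_l$ are then bounded by $C$ and are $C$-Lipschitz in both the input and the parameters.

Let $D_l(x)$ be the diagonal projection onto the *inactive* neurons in layer $l$ of $\beta$, and put
$$J(x)=W_L(I-D_k)W_k\cdots(I-D_1)W_1.$$
This is the Jacobian of $f_\beta$ almost everywhere. We write $J^\star$ for the same matrix formed from $\beta^\star$.

Let $\mathcal X_a^\pm=\{x\in\mathcal X_a:\pm w_a\cdot x>0\}$. By A.2,
$$J^\star=\Lambda^L\ \text{ on }\mathcal X_a^+,\qquad J^\star=\Lambda^L(I-w_a'w_a^\top)\ \text{ on }\mathcal X_a^-.$$
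Also, $w_b\cdot x\ge\gamma$ on the closure of $\mathcal X_a^+$ for every $b\ne a$. The *mass* $m_a=\|v_a\|^2=w_a\cdot w_a'$ therefore lies in $[1/C,1]$. The masses sum to $kd$.

### B.1 Networks near the Jacobian bound

Let $\Phi(J)=L\operatorname{tr}\big((J^\top J)^{1/L}\big)$. For any matrices with product $W_L\cdots W_1=J$,
$$\sum_l\|W_l\|^2\ge\Phi(J) \tag{3}$$
(see Dai et al., 2021). Note that $R(\beta^\star)=\Phi(\Lambda^L)$.

**Lemma 1.** *If $\|W_l\|_{\rm op}\le M$ for all $l$ and $W_L\cdots W_1=J$, then*
$$\|W_{l+1}^\top W_{l+1}-W_lW_l^\top\|^2\le11M^2\Big(\sum_s\|W_s\|^2-\Phi(J)\Big).$$

*Proof.* Call the matrix on the left $\Delta$, and note that $\|\Delta\|_{\rm op}\le M^2$. Replace $(W_l,W_{l+1})$ by $(e^{t\Delta}W_l,\,W_{l+1}e^{-t\Delta})$. This preserves the product. The sum of squared norms has derivative $-2\|\Delta\|^2$ at $t=0$, and second derivative at most $16M^2\|\Delta\|^2$ for $0\le t\le1/(16M^2)$. At the right endpoint it has decreased by at least $3\|\Delta\|^2/(32M^2)$. Now apply (3). ∎

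Put $\Gamma(x)=R(\beta)-\Phi(J(x))$. Within distance $1/C$ of $\Lambda^L$, the function $\Phi$ has second derivatives bounded by $C$. Its gradient at $\Lambda^L$ is $2\Lambda^{2-L}$. Since all quantities are bounded by $C$, for every $x$ we have
$$\Gamma(x)\le\mathcal L(x)+C\|J(x)-\Lambda^L\|^2,\qquad \mathcal L(x):=R(\beta)-R(\beta^\star)-2\operatorname{tr}\big(\Lambda^{2-L}(J(x)-\Lambda^L)\big). \tag{4}$$
In particular, $\Gamma(x)\le\delta+C\|J(x)-\Lambda^L\|$.

**Lemma 2.** *For every $x$ we have $\|D_l(x)W_l\|^2\le\Gamma(x)$. Suppose that $e=\sqrt{\Gamma(x)}+\|J(x)-\Lambda^L\|$ is at most $1/C$. Then there are isometries $\hat V_l$, with $\hat V_0=\hat V_L=I$, such that*
$$W_l=\hat V_l\Lambda\hat V_{l-1}^\top+O(e),\qquad b_l=O(e),\qquad D_l(x)\hat V_l=0.$$

*Proof.* Let $T_l=(I-D_l)W_l(I-D_{l-1})$, with $D_0=D_L=0$. The product of the $T_l$ is $J$. So (3) gives
$$\sum_l\big(\|W_l-T_l\|^2+\|b_l\|^2\big)\le\Gamma,$$
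which proves the first claim.

By Lemma 1, $T_{l+1}^\top T_{l+1}=T_lT_l^\top+O(e)$. Substituting this repeatedly into $J^\top J$ gives $(T_1^\top T_1)^L=\Lambda^{2L}+O(e)$. The $L$-th root is $C$-Lipschitz on matrices with spectrum above $1/C$. Hence $T_1^\top T_1=\Lambda^2+O(e)$.

We now argue by induction. Suppose that $\hat V_{l-1}$ has the same range as $T_{l-1}\cdots T_1$, and that $\hat V_{l-1}^\top T_l^\top T_l\hat V_{l-1}=\Lambda^2+O(e)$. Let $\hat V_l$ be the polar factor of $T_l\hat V_{l-1}\Lambda^{-1}$. It has the same range as $T_l\cdots T_1$, so $D_l\hat V_l=0$. It also satisfies $T_l\hat V_{l-1}=\hat V_l\Lambda+O(e)$.

Replacing $T_l$ by $T_l\hat V_{l-1}\hat V_{l-1}^\top$ preserves the product. By (3), the part removed has squared norm at most $\Gamma$. Thus $T_l=\hat V_l\Lambda\hat V_{l-1}^\top+O(e)$. Approximate balance then gives $T_{l+1}^\top T_{l+1}=\hat V_l\Lambda^2\hat V_l^\top+O(e)$, which continues the induction.

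Finally, $J=\hat V_L\Lambda^L+O(e)$. So $\hat V_L=I+O(e)$, and we may replace it by $I$. ∎

### B.2 From function values to Jacobians

We use one fact about a ball of radius $r$ in $\mathbb R^d$. The area of a central section, divided by the volume of the ball, lies between $1/(2r)$ and $d/(2r)$. This follows by comparing the ball with a cylinder and a double cone. In particular, the one-dimensional marginals of the uniform distribution have density at most $d/(2r)$.

**Lemma 3.** *The mean of $\|J-J^\star\|$ over each $\mathcal X_a$ is at most $C\sqrt\delta$.*

*Proof.* For a piecewise linear function $g:\mathbb R\to\mathbb R$, list its successive slopes and add a zero at each end. Let $\operatorname{var}(g)$ be the total variation of this list. It is a seminorm, and it bounds every slope.

The ReLU replaces each maximal block on which $g\le0$ by a zero. Such a block is preceded by a nonpositive entry and followed by a nonnegative one. Hence $\operatorname{var}(\sigma\circ g)\le\operatorname{var}(g)$. A layer therefore multiplies the Euclidean norm of the vector of variations by at most $\|W_l\|$.

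It follows that each coordinate $g$ of $f_\beta-f^\star$, restricted to a line, has $\operatorname{var}(g)\le C$. Comparing $g'$ with a difference quotient of step $t$ gives, on any chord,
$$\int|g'|\le\frac2t\int|g|+Ct.$$
Integrate over the chords of $\mathcal X_a$ in each coordinate direction, and take $t=\sqrt\delta$. ∎

**Mirror pairs.** Fix $a$. Let $r$ be the radius of $\mathcal X_a$, let $\hat w_a=w_a/\|w_a\|$, and let $0<\eta\le r/d$.

- Draw $x^0$ from the hyperplane $w_a^\perp$ with density proportional to $\big((1-1/d)r-\|x^0-c_a\|\big)_+$.
- Independently, draw $t$ from the symmetric triangular density on $[0,\eta]$.
- Put $x^\pm=x^0\pm t\hat w_a\in\mathcal X_a^\pm$.

A neuron of $\beta$ *switches* if it is active at $x^+$ and inactive at $x^-$.

**Lemma 4.** *With $C$ independent of $\eta$,*
$$\mathbb E\|(J-J^\star)(x^\pm)\|\le C\sqrt\delta/\eta,\qquad \|\mathbb E\,(J-J^\star)(x^\pm)\|\le C\delta/\eta^2. \tag{5}$$
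*Moreover, if $\phi^\perp\neq0$ is the component of a vector $\phi$ orthogonal to $w_a$, then*
$$\Pr\big(|\phi\cdot x^0|\le\alpha\|\phi^\perp\|\big)\le C\alpha. \tag{6}$$

*Proof.* By the fact above, the density of $x^\pm$ is at most $C/(\eta\operatorname{vol}\mathcal X_a)$. This density is Lipschitz on $\mathbb R^d$ with constant $C/(\eta^2\operatorname{vol}\mathcal X_a)$. The first bound in (5) follows from Lemma 3, and the second from integration by parts. The density of $x^0$ is at most $d$ times the uniform density on its disc, which gives (6). ∎

### B.3 Locating every neuron in its layer

**Lemma 5.** *Some split of $\beta^\star$ is at squared distance at most $C\delta^{1/18}$ from $\beta$.*

*Proof.* Put $\epsilon=\delta^{1/18}$. By Lemma 3, every $\mathcal X_b^+$ contains a point $x_b$ with $J(x_b)=\Lambda^L+O(\sqrt\delta)$. Apply Lemma 2 at one of these points. This fixes isometries $\hat V_s$, with $e=O(\delta^{1/4})$.

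For every $x$ in the unit ball,
$$\|D_s(x)\hat V_s\|^2+\|z_s(x)-\hat V_s\Lambda^sx\|^2\le C\big(\sqrt\delta+\|J(x)-\Lambda^L\|\big). \tag{7}$$
The bound on the first term comes from $\|D_sW_s\|^2\le\Gamma(x)$. The bound on the second follows by induction on $s$.

*Step 1: the neurons that switch are nearly parallel.* Fix a neuron $a$ in layer $l$, write $w=w_a$, and draw a mirror pair with $\eta=\delta^{1/6}$. Let $\phi_i$ be row $i$ of $\hat V_s\Lambda^s$, and put
$$e_i=\max_\pm|z_{s,i}(x^\pm)-\phi_i\cdot x^0|.$$
By (5), by (7) at $x^+$, and by Lipschitz continuity,
$$\mathbb E\sum_ie_i^2+\mathbb E\|D_s(x^+)\hat V_s\|^2\le C\eta^2.$$

If neuron $i$ switches, then $|\phi_i\cdot x^0|\le e_i$. In that case either $|\phi_i\cdot x^0|\le\eta^{2/3}\|\phi_i^\perp\|$ or $\|\phi_i^\perp\|\le\eta^{-2/3}e_i$. A neuron that is inactive at $x^-$ either switches or is inactive at $x^+$. Using (6), we obtain
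$$\mathbb E\sum_{i\text{ inactive at }x^-}\|\phi_i^\perp\|^2\le C\eta^{2/3}=C\epsilon^2.$$

By Markov's inequality, there is a single point $x^-$ at which $J=J^\star+O(\epsilon)$ and, for all $s$,
$$D_s\hat V_s\Lambda^s=u_sw^\top+O(\epsilon). \tag{8}$$
Here $u_s$ is a vector supported on the neurons that are inactive at $x^-$.

For $b\ne a$, (7) shows that $\hat V_s\Lambda^sx_b$ is within $O(\epsilon)$ of the nonnegative vector $h_s(x_b)$. Also $w\cdot x_b\ge\gamma$. We may therefore take $u_s\ge0$ in (8). Since $\|D_s\hat V_s\|_{\rm op}\le1$, we may also assume $\|u_s\|\,\|\Lambda^{-s}w\|\le1$.

*Step 2: layer $l$ produces the change of Jacobian.* At $x^-$,
$$\Lambda^{-L}J=\prod_{s=k}^{1}\big(I-\|u_s\|^2\Lambda^{-2s}ww^\top\big)+O(\epsilon)=I-\sum_sq_s\Lambda^{-2s}ww^\top+O(\epsilon),$$
where
$$q_s=\|u_s\|^2\prod_{r<s}\big(1-\|u_r\|^2\|\Lambda^{-r}w\|^2\big)\ge0.$$
Comparing with $\Lambda^{-L}J^\star=I-\Lambda^{-2l}ww^\top$ gives
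$$\sum_sq_s\Lambda^{2(l-s)}v_a=v_a+O(\epsilon).$$

Take the inner product with $g_a$. By A.3, $q_s=O(\epsilon)$ for $s\ne l$, and hence $q_l=1+O(\epsilon)$. Induction on $s$ gives $\|u_s\|^2=O(\epsilon)$ for $s<l$, and so $\|u_l\|=1+O(\epsilon)$. Write $D^a=D_l(x^-)$. We have found a nonnegative unit vector $u^a$ with
$$D^au^a=u^a,\qquad D^a\hat V_l=u^av_a^\top+O(\epsilon).$$

*Step 3: these neurons exhaust the layer.* Let $a\ne b$ lie in layer $l$. Apply $D^aD^b\hat V_l=D^bD^a\hat V_l$ to the vector $\Lambda^lc_a$. Since $w_a\cdot c_a=0$ and $w_b\cdot c_a\ge\gamma$, we get $D^au^b=O(\epsilon)$.

After changes of size $O(\epsilon)$, the vectors $u^a$ therefore have disjoint supports. They form a splitting matrix $U_l$ with $U_l^\top\hat V_l=V_l+O(\epsilon)$. Hence
$$\|\hat V_l-U_lV_l\|^2=2d-2\langle U_l^\top\hat V_l,V_l\rangle=O(\epsilon).$$
Together with Lemma 2, this proves the claim. ∎

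### B.4 Proof of Theorem 1(a) and (b)

Let $\mu=\operatorname{dist}(\beta,[\beta^\star])^2$. By Lemma 5, we may assume that $\mu$ is smaller than any prescribed $1/C$. Let $U_l$ define a nearest split, and put $\bar V_l=U_lV_l$.

We use mirror pairs with a fixed width $\eta=1/C$, to be chosen below. The constants in Lemmas 6 and 7 may depend polynomially on $1/\eta$.

**Decomposition.** Put
$$F_l=W_l\cdots W_1,\qquad B_l=W_L\cdots W_{l+1},\qquad A=F_L=\Lambda^L+O(\sqrt\mu).$$
Define
$$X_l=F_l\Lambda^{-l},\qquad Y_l^\top=\Lambda^lA^{-1}B_l,\qquad Z_l=W_l-X_l\Lambda Y_{l-1}^\top.$$
Both $X_l$ and $Y_l$ equal $\bar V_l+O(\sqrt\mu)$. Direct multiplication gives
$$Y_l^\top X_l=I,\qquad Y_l^\top Z_l=0,\qquad Z_lX_{l-1}=0,\qquad X_0=Y_0=I.$$
Set
$$\rho^2=\sum_{s\le k}\|X_s-Y_s\|^2+\sum_{l\le L}\big(\|Z_l\|^2+\|b_l\|^2\big),$$
$$\omega_s(x)=\|D_sX_s\|^2+\|D_sY_s\|^2,\qquad \omega=\sum_s\omega_s.$$

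Let $a$ lie in layer $l$ and let $x\in\mathcal X_a$. We have $z_s=U_sz_s^\star+O(\sqrt\mu)$. If a copy $i$ of a true neuron $b$ is in a different state from $b$, its pre-activation error is at least $U_{ib}|z_b^\star|$. Summing the squares of these errors gives
$$\omega_s\le C\mu\quad(s\ne l),\qquad Y_l^\top D_l(x^-)X_l=v_av_a^\top+O(\sqrt\mu/t). \tag{9}$$

Now expand $J$ in the projections $D_s$. The term with no projection is $A$. Every other term begins with a factor $B_sD_s$ and ends with a factor $D_rF_r$. Therefore
$$\|J-A\|\le C\omega. \tag{10}$$
Between two projections stands $W_s\cdots W_{r+1}=X_s\Lambda^{s-r}Y_r^\top+Z_s\cdots Z_{r+1}$. A term that contains a $Z$ has outer projections in two different layers, and at least one of these layers is not $l$. With $K_s=\Lambda^{-s}Y_s^\top D_sX_s\Lambda^s$, it follows that on $\mathcal X_a$
$$A^{-1}J=(I-K_k)\cdots(I-K_1)+O(\rho\sqrt\mu). \tag{11}$$

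**Lemma 6.** *For every $a$, we have $\rho^2+\mathbb E\,\omega(x^+)+\|A-\Lambda^L\|\le C\delta$. Moreover, $R(\beta)\ge R(\beta^\star)-C\delta$.*

*Proof.* We claim that on $\mathcal X_a^+$,
$$(\rho^2+\omega)/C\le\mathcal L+C\|A-\Lambda^L\|^2. \tag{12}$$

Lemma 2 gives $\rho^2+\omega\le Ce^2$. This bound is also true when $e>1/C$, because the left side is at most $C$. By (4) and (10),
$$(\rho^2+\omega)/C\le\mathcal L+C\omega^2+C\|A-\Lambda^L\|^2.$$
This proves (12) when $\omega$ is below some threshold $1/C$.

Above the threshold we use (9), which gives $J=\Lambda^L-\Lambda^{L-l}\bar V_l^\top D_l\bar V_l\Lambda^l+O(\sqrt\mu)$. Hence
$$\mathcal L=2\|D_l\bar V_l\Lambda\|^2+O(\sqrt\mu)\ge\gamma^2\omega-C\sqrt\mu\ge\gamma^2\omega/2.$$
In this case also $\rho^2\le C\mu\le\omega$. So (12) holds everywhere on $\mathcal X_a^+$.

By (5), $\mathbb E\,\mathcal L(x^+)=R(\beta)-R(\beta^\star)+O(\delta)$. Averaging (12) gives
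$$\rho^2+\mathbb E\,\omega\le C\delta+C\|A-\Lambda^L\|^2.$$
By (5) and (10),
$$\|A-\Lambda^L\|\le C\delta+C\,\mathbb E\,\omega\le C\delta+C\|A-\Lambda^L\|^2.$$
Since $\|A-\Lambda^L\|\le C\sqrt\mu$ is small, the quadratic term can be absorbed. This proves the first claim. Then (12) gives $\mathbb E\,\mathcal L\ge-C\delta^2$, which proves the second. ∎

Part (a) of the theorem follows. It is trivial if $R(\beta)\ge R(\beta^\star)$ or if the source error exceeds $1/C$. Otherwise $\delta$ equals the source error, and Lemma 6 applies.

For part (b), put $Q_s=(X_s+Y_s)/2$. For a neuron $i$ in layer $s$ of $\beta$, let $\zeta_i$ be its row of $Q_s$, and call $\|\zeta_i\|^2$ its mass. Since $Y_s^\top X_s=I$,
$$\sum_i\|\zeta_i\|^2=kd+\tfrac14\sum_s\|X_s-Y_s\|^2=\sum_am_a+O(\delta). \tag{13}$$
Let $\psi_a(i)$ be the probability that $i$ switches on the mirror pair of $a$. Put $\chi_a(i)=1$ if $i$ and $a$ lie in the same layer, and $\chi_a(i)=1-m_a$ otherwise. Finally, let
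$$\kappa=\delta+\sqrt{\delta\mu}+\mu^{3/2}.$$

**Lemma 7.** *For every $a$, we have $\sum_i\|\zeta_i\|^2\chi_a(i)\psi_a(i)\ge m_a-C\kappa$.*

*Proof.* Let $G=I-w_a'w_a^\top$ and $G^\#=(1-m_a)I+w_a'w_a^\top$. Then
$$GG^\#=G^\#G=(1-m_a)I,\qquad \operatorname{tr}(G^\#w_a'w_a^\top)=m_a.$$
By (9), (11) and Lemma 6, at $x^-$ we have
$$\Lambda^{-L}(J-J^\star)=w_a'w_a^\top-K_l-\sum_{s>l}K_sG-\sum_{s<l}GK_s+O\big(\delta+\sqrt{\delta\mu}+\mu^{3/2}/t\big). \tag{14}$$

The symmetric part of $H_s=Y_s^\top D_sX_s$ is
$$Q_s^\top D_sQ_s-\tfrac14(X_s-Y_s)^\top D_s(X_s-Y_s)\preceq Q_s^\top D_sQ_s.$$
Therefore $\operatorname{tr}K_s\le\|D_sQ_s\|^2$, and
$$\operatorname{tr}(G^\#K_l)=(1-m_a)\operatorname{tr}H_l+v_a^\top H_lv_a\le\|D_lQ_l\|^2.$$

Multiply (14) by $G^\#$, and take the trace and the expectation. The left side is $O(\delta)$ by (5). Since $\mathbb E[1/t]\le4/\eta$, we obtain
$$\sum_i\|\zeta_i\|^2\chi_a(i)\Pr(i\text{ is inactive at }x^-)\ge m_a-C\kappa.$$
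By Lemma 6, the event that $i$ is also inactive at $x^+$ contributes at most $C\delta$ to this sum. ∎

Summing Lemma 7 over $a$ and using (13) gives
$$\sum_i\|\zeta_i\|^2(1-\Psi_i)\le C\kappa,\qquad \Psi_i:=\sum_a\chi_a(i)\psi_a(i)\le N. \tag{15}$$
It remains to show that $\Psi_i$ can be close to one only if $i$ is close to a true neuron in its own layer.

**Pre-activations on a mirror pair.** Let $\rho_i^2$ be the sum of the squared norms of row $i$ in $X_s-Y_s$, $Z_s$ and $b_s$. Then $\sum_i\rho_i^2\le C\delta$. With $y_s=\Lambda Y_{s-1}^\top h_{s-1}$, we have
$$z_{s,i}=\zeta_i\cdot y_s+O(\rho_i).$$
Comparison with the nearest split gives $y_s(x^\pm)=\Lambda^sx^0+O(\eta+\sqrt\mu)$.

A better estimate holds when $a$ lies in layer $s$. For $r<s$,
$$y_{r+1}=\Lambda y_r+\Lambda Y_r^\top b_r+\Lambda Y_r^\top D_r\,\sigma(-z_r).$$
On $\mathcal X_a$, both $D_rY_r$ and $\sigma(-z_r)$ are $O(\sqrt\mu)$. Hence $y_s(x)=\Lambda^sx+O(\rho+\mu)$ there.

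For $\zeta_i\neq0$, put $\nu_i=\Lambda^s\zeta_i/\|\Lambda^s\zeta_i\|$. We have shown that
$$\left|\frac{z_{s,i}(x^\pm)}{\|\Lambda^s\zeta_i\|}-\nu_i\cdot x^0\right|\le C_1\cdot\begin{cases}\eta+\sqrt\mu+\rho_i/\|\zeta_i\|&\text{for every }a,\\ t+\varepsilon_i&\text{for }a\text{ in layer }s,\end{cases} \tag{16}$$
where $\varepsilon_i=\rho+\mu+\rho_i/\|\zeta_i\|$. The constant $C_1$ does not depend on $\eta$. Neuron $i$ can switch only if $|\nu_i\cdot x^0|$ is at most the right side of (16).

**Choice of $\eta$.** Let $\theta_0=\min_a\gamma/(2\|w_a\|)$. Choose $\eta=1/C\le\gamma/d$ so that $3C_1\eta<\theta_0$ and
$$\Pr\big(|\nu\cdot x^0|\le3C_1\eta\big)\le\frac1{2N}$$
for every unit vector $\nu$ at distance at least $\theta_0$ from $\pm\hat w_a$. This is possible by (6). We may assume that $\sqrt\mu\le\eta$.

**Classification of the neurons.** Assign each neuron to the first of the following cases that applies.

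1. $\|\zeta_i\|\le\rho_i/\eta$. These neurons have total mass $O(\delta)$. For all other neurons, the first bound in (16) is at most $3C_1\eta$.

2. $\|\nu_i+\hat w_a\|<\theta_0$ for some $a$. On the mirror pair of any $b\ne a$ we have $\nu_i\cdot x^0\le-\theta_0$, so $i$ is inactive at $x^+$. By Lemma 6, these neurons have total mass $O(\delta)$.

3. $\nu_i$ is at distance at least $\theta_0$ from every $\pm\hat w_a$. Then $\Psi_i\le1/2$.

4. $\theta_i:=\|\nu_i-\hat w_a\|<\theta_0$ for some $a$. On the mirror pair of any $b\ne a$ we have $\nu_i\cdot x^0>\theta_0$. So $a$ is unique, and $\psi_b(i)=0$ for all $b\ne a$. If $i$ and $a$ lie in different layers, then $\Psi_i\le1-m_a$. Otherwise we say that $i$ is *matched* to $a$.

Suppose that $i$ is matched to $a$. By (6), $|\nu_i\cdot x^0|\ge\theta_i/C_2$ with probability at least $1/2$. Independently, $t\le\theta_i/(2C_1C_2)$ with probability at least $\theta_i^2/C$. If $\varepsilon_i<\theta_i/(2C_1C_2)$, then (16) shows that $i$ does not switch when both events occur. In all cases, therefore,
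$$1-\Psi_i\ge\theta_i^2/C-C\varepsilon_i^2.$$
Note also that $\sum_i\|\zeta_i\|^2\varepsilon_i^2\le C(\delta+\mu^2)$.

**Conclusion.** Insert these bounds into (15). This gives
$$\sum_{i\text{ unmatched}}\|\zeta_i\|^2+\sum_{i\text{ matched}}\|\zeta_i\|^2\theta_i^2\le C\kappa.$$
Let $M_a$ be the mass matched to $a$. Lemma 7 gives $M_a\ge m_a-C\kappa$ for every $a$. By (13), it follows that $M_a=m_a+O(\kappa)$.

Put $\tilde U_{ia}=\|\zeta_i\|/\sqrt{M_a}$ if $i$ is matched to $a$, and $\tilde U_{ia}=0$ otherwise. This defines a splitting matrix $\tilde U_s$ in each layer. A matched row satisfies $\zeta_i/\|\zeta_i\|=v_a/\|v_a\|+O(\theta_i)$. Hence
$$Q_s=\tilde U_sV_s+O(\sqrt\kappa).$$
By Lemma 6, the same is true of $X_s$ and $Y_s$, while $X_L-I$, $Z_l$ and $b_l$ are $O(\sqrt\delta)$. So $\beta$ is within $C\sqrt\kappa$ of a split, that is,
$$\mu\le C\big(\delta+\sqrt{\delta\mu}+\mu^{3/2}\big).$$
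Since $\mu$ is small, this implies $\mu\le C\delta$. Lipschitz continuity in the parameters gives the bound on $f_\beta-f^\star$. This proves (b). ∎

### B.5 Proof of Theorem 1(c)

Let $U_l$ define a nearest split. Merge the copies of each neuron by putting
$$W_l'=U_l^\top W_lU_{l-1},\qquad b_l'=U_l^\top b_l,\qquad E_l=W_l-U_lW_l'U_{l-1}^\top.$$
Then $\beta'=\beta^\star+O(\sqrt\delta)$, $E_l=O(\sqrt\delta)$ and $U_l^\top E_lU_{l-1}=0$.

*Step 1: merging has a second-order effect.* We claim that
$$\|f_\beta(x)-f_{\beta'}(x)\|\le C\delta/\operatorname{mg}(x). \tag{17}$$
If $\operatorname{mg}(x)\le C\sqrt\delta$, this follows from Lipschitz continuity in the parameters.

Otherwise put $y_l=U_l^\top z_l$ and $r_l=z_l-U_ly_l=O(\sqrt\delta)$. Then $|y_a|\ge\operatorname{mg}(x)/2$ for every $a$, and
$$0\le(U_l^\top h_l)_a-\sigma(y_a)\le\sum_iU_{ia}\,\sigma\big(|r_i|-U_{ia}|y_a|\big)\le\frac{\|r_l\|^2}{4|y_a|}.$$
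Moreover,
$$y_{l+1}=W_{l+1}'U_l^\top h_l+b_{l+1}'+U_{l+1}^\top E_{l+1}\big(h_l-U_l\sigma(y_l)\big),$$
and the last term is $O(\delta)$. Induction on $l$ proves (17). The argument applies to any network within $C\sqrt\delta$ of the split.

*Step 2: the source determines the merged network to first order.* Consider the two sets $\{x\in\mathcal X_a:\pm\hat w_a\cdot x\ge r/(4d)\}$. Each has at least a quarter of the volume of $\mathcal X_a$, and the margin on each is at least $1/C$.

On each set, $f_{\beta'}$ and $f^\star$ are affine. By (17), they differ by $O(\delta)$ in mean. The bound on marginal densities then shows that their coefficients differ by $O(\delta)$.

Let $\bar z_l'$ be the affine pre-activations of $\beta'$ with all ReLUs removed. Define $F_l'$, $B_l'$ and $A'$ from $\beta'$ as in Section B.4. The two affine pieces of $f_{\beta'}$ differ by column $a$ of $B_l'$, multiplied by $\bar z_a'(x)$. This rank-one product is thus within $O(\delta)$ of its true value. Its two factors have norms in $[1/C,C]$ and are close to their true values.

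Consequently there are diagonal matrices $\Sigma_l$, with entries in $[1/2,2]$ and $\Sigma_0=\Sigma_L=I$, such that
$$\bar z_l'(x)=\Sigma_lV_l\Lambda^lx+O(\delta),\qquad B_l'=\Lambda^{L-l}V_l^\top\Sigma_l^{-1}+O(\delta).$$
It follows that
$$b_l'=O(\delta),\qquad F_l'A'^{-1}B_{l-1}'=\Sigma_lW_l^\star\Sigma_{l-1}^{-1}+O(\delta). \tag{18}$$
The bias-free network with weights $\Sigma_lW_l^\star\Sigma_{l-1}^{-1}$ computes $f^\star$.

*Step 3: conclusion.* If the true layers are square, then $F_l'A'^{-1}B_{l-1}'=W_l'$. In that case (17) and (18) give the bound for $f_\beta$.

In general, $W_l^\flat=W_l-Z_l$, so $\beta^\flat$ is within $C\sqrt\delta$ of the split. Expand $U_l^\top F_l$ and $B_lU_l$ in the matrices $E_s$. The terms with exactly one $E_s$ vanish, so
$$U_l^\top F_l=F_l'+O(\delta),\qquad B_lU_l=B_l'+O(\delta).$$
The merged weights of $\beta^\flat$ are therefore $F_l'A'^{-1}B_{l-1}'+O(\delta)$. Apply (17) to $\beta^\flat$ and use (18). ∎

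### B.6 Proof of Theorem 2

By Theorem 1 it suffices to show that $\delta(\hat\beta_\lambda)\le C\lambda$. Write $g=f_{\hat\beta_\lambda}-f^\star$ and $\Delta=R(\hat\beta_\lambda)-R(\beta^\star)$. Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product. Comparing the objective with its value at a split gives
$$\tfrac12\|g\|_n^2+\lambda\Delta\le\langle\xi,g\rangle_n.$$
With probability at least $1-e^{-nd}$ we have $\|\xi\|_n^2\le5d$. Then $\Delta\le3d/\lambda$, and so $R(\hat\beta_\lambda)\le n$.

On the set $\{R\le n\}$, the map $\beta\mapsto f_\beta$ is $n^{O(L)}$-Lipschitz in the supremum norm on the unit ball. These functions therefore have a $1/n$-net of log-cardinality at most $Cp\log n$. Gaussian tails and a union bound give
$$\langle\xi,g\rangle_n\le C\lambda\|g\|_n+C/n$$
with probability at least $1-n^{-11}$. Hence
$$\tfrac14\|g\|_n^2+\lambda\Delta\le C\lambda^2. \tag{19}$$
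In particular $\Delta\le C\lambda\le1$.

Networks with $R\le R(\beta^\star)+1$ are bounded by $C$ on the unit ball. Hoeffding's inequality on a net gives $\mathbb E_S\|g\|\le\|g\|_n+C\lambda$ with probability at least $1-n^{-11}$. By Theorem 1(a), $-\Delta\le C(\|g\|_n+\lambda)$. Substituting this into (19) gives $\|g\|_n\le C\lambda$. Thus $\delta(\hat\beta_\lambda)\le C\lambda$.

For noiseless labels, a minimum-norm interpolator has $R\le R(\beta^\star)$. We use Theorem 1 of Golowich et al. (2018). For inputs of norm at most $B$, scalar bias-free ReLU networks of depth $L$ with $\|W_l\|\le M_l$ have Rademacher complexity at most
$$B\big(\sqrt{2L\log2}+1\big)\prod_lM_l\big/\sqrt n.$$
Biases can be absorbed by carrying a constant unit through the layers. Apply this bound to each output coordinate, together with the contraction and bounded differences inequalities. This gives $\delta\le C\sqrt{\log n/n}$ with probability at least $1-n^{-10}$. ∎

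### B.7 Proof of Theorem 3

In this proof, constants depend only on $L$ and $M$. Let $A=W_L^\star\cdots W_1^\star$. For a neuron $a$ in layer $l$, let $w_a$ be its row of $W_l^\star\cdots W_1^\star$, and let $u_a$ be its column of $W_L^\star\cdots W_{l+1}^\star$. Near the points $c_a$,
$$f^\star(x)=Ax+\sum_at_au_a,\qquad t_a=\sigma(-w_a\cdot x),$$
and at most one $t_a$ is nonzero. We compute the two terms in parallel branches, whose squared norms add.

*The linear branch.* Write $A=O_L\Lambda^L$ with $O_L$ orthogonal and $0\preceq\Lambda\preceq MI$. Put $O_0=I$ and $\alpha=3M^L\sqrt{\log(2N)/d}$.

A coordinate of a uniform unit vector exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. By a union bound, for each $l\le k$ there is an orthogonal matrix $O_l$ with $\|O_l\Lambda^lc_a\|_\infty<\alpha$ for all $a$.

Use the weights $O_l\Lambda O_{l-1}^\top$. Choose the biases so that the hidden pre-activations are $O_l\Lambda^lx+\alpha\mathbf 1$ and the output is $Ax$. All neurons are active near every $c_a$, and each bias has norm at most $(1+M)\alpha\sqrt d$. This branch costs $\Phi(A)+O(\log N)$.

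*The correction branch.* Let $q=\lceil\log_2N\rceil$. Number the neurons from $0$ to $N-1$. Let $e_a\in\{0,1\}^{2q}$ list the binary digits of $a$ and their complements. Then
$$e_a\cdot e_a=\mathbf 1\cdot e_a=q,\qquad e_a\cdot e_b\le q-1\quad(b\ne a).$$
The branch has the following layers.

- Layer 1 computes the numbers $t_a$.
- Layer 2 computes $y=\sum_at_ae_a$.
- The next $L-4$ layers copy $y$.
- Layer $L-1$ recovers $t_a=\sigma\big(e_a\cdot y-\frac{q-1}{q}\mathbf 1\cdot y\big)$, which is valid when at most one $t_a$ is nonzero.
- Layer $L$ outputs $\sum_at_au_a$.

The product of the squared layer norms is $O(N^4q^{L-2})$. By homogeneity, we can rescale the layers to have equal norms without changing the function. This branch then costs $O(N^{4/L}\log N)$.

The combined network satisfies $R(\beta)\le\Phi(A)+O(N^{4/L}\log N)$. Applying Lemma 1 to the weights of $\beta^\star$ completes the proof. ∎
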